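\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\mathbf{d}_2}
\newcommand{\Lip}{\mathrm{Lip}}
\renewcommand{\hat}{\widehat}

\title[Long-time convergence in the Wasserstein space]{A short proof of long-time convergence for Hamilton--Jacobi equations in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Bayraktar and Zitridis on first-order Hamilton--Jacobi equations in $\mathcal P_2(\mathbb T^d)$, under their assumptions. For a Lipschitz initial datum and a Hamiltonian with quadratic growth and a matching local Lipschitz bound, there are a unique solution $U$ and a unique ergodic constant $\lambda$. Under an additional integral condition of Barles--Souganidis type, which allows some non-convex Hamiltonians, $U(t,\cdot)-\lambda t$ converges uniformly to a solution of the ergodic problem. The main estimate comes from a single application of the maximum principle to an explicit function. No particle approximation or vanishing discount limit is needed, and every property of viscosity solutions that we use is proved here.
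\end{abstract}

\maketitle

\section{Introduction}

Fix a dimension $d\ge1$, and write $\PP$ for the set of probability measures on $\T^d=\R^d/\mathbb Z^d$. It is a compact metric space under the $2$-Wasserstein distance $\dd$. Given $H\colon\T^d\times\R^d\times\PP\to\R$ and $G\colon\PP\to\R$, we study the Hamilton--Jacobi (HJ) equation
\begin{equation}\label{HJB}\tag{HJB}
\begin{cases}
\partial_tU+\int_{\T^d}H\big(x,D_mU(t,m,x),m\big)\,m(dx)=0&\text{in }(0,\infty)\times\PP,\\
U(0,\cdot)=G&\text{in }\PP,
\end{cases}
\end{equation}
together with the ergodic problem for a constant $\lambda$ and a function $V$,
\begin{equation}\label{EHJB}
\lambda+\int_{\T^d}H\big(x,D_mV(m,x),m\big)\,m(dx)=0\quad\text{in }\PP.
\end{equation}
Under the assumptions recalled in Section~\ref{sec:main}, Bayraktar--Zitridis \cite[Theorem 2.1]{BZ} proved that $U(t,\cdot)-\lambda t$ converges uniformly to a solution of \eqref{EHJB}. Our purpose is to give a simpler proof of their theorem, including its existence and uniqueness assertions.

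\subsection{HJ equations in the Wasserstein space}
Equation \eqref{HJB} governs value functions of deterministic mean field control problems when $H$ is convex in the momentum. Non-convex Hamiltonians come from zero-sum games; see \cite[Section 4]{BZ} for both applications. As in \cite{GMS,BZ}, we interpret the equation through Lions' lift to a Hilbert space of random variables. Viscosity solutions on Hilbert spaces go back to Crandall--Lions \cite{CL}. The lifted space is not locally compact, but lifts of continuous functions on $\PP$ attain their extrema, and we rely on this throughout.

\subsection{Long-time behavior in finite dimensions}
On $\T^d$, the ergodic problem for coercive Hamiltonians was solved by Lions--Papanicolaou--Varadhan \cite{LPV}. Convergence theorems for classes of convex Hamiltonians were obtained by Namah--Roquejoffre \cite{NR} and Fathi \cite{Fa}. Barles--Souganidis \cite{BS} reached non-convex Hamiltonians by proving, under a condition of strict convexity type, that solutions are asymptotically monotone in time. If $\lambda=0$, $u$ is the solution and $v$ is a stationary solution, their argument studies the quotient
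\begin{equation}\label{quot}
\frac{u(t,x)-v(x)+\eta(t-s)}{u(s,x)-v(x)},\qquad t\ge s.
\end{equation}

The closest work to ours in method is that of Barles--Ishii--Mitake \cite{BIM}, who replaced \eqref{quot} by a linear combination of its numerator and denominator. They optimize this combination over $t$ and show that the resulting function satisfies a variational inequality in the viscosity sense. They then pass to a limit of its time translates and apply the maximum principle, with a quadratic penalty in time, to that limit \cite[Proposition 6 and Lemma 8]{BIM}.

\subsection{The infinite-dimensional problem and our proof}
Weak KAM theory on $\PP$ was developed for mechanical Hamiltonians by Gangbo--Tudorascu \cite{GT}. For the theorem considered here, the only earlier proof we know is the one in \cite{BZ}. We simplify each of its three parts.

\smallskip
\noindent\emph{Asymptotic monotonicity.}
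In \cite{BZ}, the infimum of the analogue of \eqref{quot} is shown to be a viscosity supersolution of an obstacle problem in time. This requires extracting three test functions from the quotient while tracking the errors of a perturbed minimization. We take the linear combination of \cite{BIM}, with the gradient identity that comes with it, and add the time penalty to it from the start. With the right weights, the resulting function is nonnegative on the boundary of its domain and has no interior minimum. It is therefore nonnegative, and this is already the required estimate. There is no auxiliary differential inequality to derive and no limit equation to study.

\smallskip
\noindent\emph{The Cauchy problem.}
In \cite{BZ}, $U$ is a limit of solutions of $N$-particle equations. Their uniform Lipschitz bound is obtained by smoothing the datum and mollifying the solutions, and the comparison principle is imported from \cite{GMS}. We instead apply Perron's method to a class of subsolutions with a fixed Lipschitz constant, defined for all $t\in\R$. This gives existence and the time-uniform Lipschitz bound at once. Comparison is then needed only when one of the two solutions is Lipschitz, and takes a few lines.

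\smallskip
\noindent\emph{The ergodic problem and the limit.}
In \cite{BZ}, \eqref{EHJB} is solved by a vanishing discount limit followed by a second particle limit, and a further stability argument identifies the long-time limit. Here both tasks are done by one observation: a bounded nondecreasing orbit of the solution semigroup converges to a fixed point.

\smallskip
The general tools are not new. Perron's method for HJ equations is due to Ishii \cite{Is}; see \cite{DGZ} for its use with a variational principle in Banach spaces, and \cite[Chapter 1]{Tr} for Lipschitz solutions of coercive equations. Lemma~\ref{sum} is a case of the fuzzy sum rule of nonsmooth analysis, which Borwein--Zhu \cite{BoZ} used to prove comparison principles. Obtaining law invariance from measure-preserving maps is standard; see \cite[Section 13.3]{Be}. The subadditivity and monotone iteration arguments of Section~\ref{sec:erg} are familiar from weak KAM theory, and subadditivity also appears in \cite[Proposition A.1]{BZ}. The passage from asymptotic monotonicity to convergence follows \cite{BS}. Apart from textbook facts, the only result we use without proof is Stegall's variational principle (Lemma~\ref{stegall}).

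The longer argument of \cite{BZ} has two by-products that we do not recover: the particle approximation itself, and an exponentially decaying error term in place of the last term of \eqref{amp} below. Neither is part of the theorem.

\subsection{Organization of the paper}
Section~\ref{sec:main} contains the hypotheses, the theorem and the main estimate. Section~\ref{sec:visc} sets up the solution semigroup, and Section~\ref{sec:proof} proves the theorem. The sum rule and the existence of solutions are proved in Appendix~\ref{app}.

\subsection{Notation}
As in \cite{BZ}, $(\Omega,\mathcal F,\mathbb P)$ is atomless and $\HH=L^2(\Omega;\R^d)$ is separable, with norm $\|\cdot\|$. Let $\pi\colon\R^d\to\T^d$ be the quotient map and let $m_X$ be the law of $\pi(X)$. The map $X\mapsto m_X$ is $1$-Lipschitz from $\HH$ onto $\PP$. Hats denote lifts:
\[
\hat G(X)=G(m_X),\qquad \hat U(t,X)=U(t,m_X),\qquad \hat H(X,P)=\mathbb E\big[H(\pi(X),P,m_X)\big].
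\]
The measure algebra of $\Omega$ is isomorphic to that of the unit interval \cite[\S41, Theorem C]{Ha}, and the induced linear isometry of $L^2$ spaces preserves joint laws. We may therefore take $\Omega=[0,1)$ with Lebesgue measure.

We write $\Lip$ for the set of $\dd$-Lipschitz functions on $\PP$, and $\|\cdot\|_\infty$ for the supremum norm. In a general Hilbert space $E$, such as $\R\times\HH$, the norm is $|\cdot|$ and $D\varphi$ is the full gradient of $\varphi$.

\section{Assumptions and main result}\label{sec:main}

\subsection{Assumptions}
The hypotheses are those of \cite{BZ}.

\smallskip
\noindent\textbf{(A1)} There are $C_H,c_H,K_0,k_0>0$ such that, for all values of the arguments,
\begin{gather*}
|H(x,p,m)-H(x',p',m')|\le C_H(1+|p|+|p'|)\big(|x-x'|+|p-p'|+\dd(m,m')\big),\\
c_H|p|^2-k_0\le H(x,p,m)\le C_H|p|^2+K_0.
\end{gather*}

\noindent\textbf{(A2)} $G\in\Lip$, with Lipschitz constant $C_G$.

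\smallskip
\noindent Taking expectations in (A1) and using the Cauchy--Schwarz inequality, we get
\begin{gather}
|\hat H(X,P)-\hat H(Y,Q)|\le C_H(1+\|P\|+\|Q\|)\big(2\|X-Y\|+\|P-Q\|\big),\label{cont}\\
c_H\|P\|^2-k_0\le\hat H(X,P)\le C_H\|P\|^2+K_0.\label{coer}
\end{gather}
The last hypothesis involves the ergodic constant $\lambda$ from Theorem~\ref{main}(ii).

\smallskip
\noindent\textbf{(i-SCA)} There are $c_*\ge1$ and positive numbers $(\psi_\eta)_{\eta>0}$ such that, whenever $\eta>0$, $\mu\in(0,1]$, $\theta\in[0,\eta/2]$ and $X,P,Q\in\HH$ satisfy
\[
\hat H(X,P+Q)+\lambda\ge\eta\qquad\text{and}\qquad\hat H(X,Q)+\lambda\le\theta,
\]
we have
\[
\mu\big(\hat H(X,P/\mu+Q)+\lambda\big)\ge\hat H(X,P+Q)+\lambda+(\psi_\eta-c_*\theta)(1-\mu).
\]
Convex and non-convex examples are given in \cite[Remark 2.2]{BZ}.

\subsection{Main result}
Solutions are understood in the $L$-viscosity sense of Definitions~\ref{def} and~\ref{edef}.

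\begin{theorem}[Bayraktar--Zitridis]\label{main}
Let \textup{(A1)} and \textup{(A2)} hold.
\begin{enumerate}
\item[(i)] Problem \eqref{HJB} has exactly one $L$-viscosity solution $U$.
\item[(ii)] There is exactly one $\lambda\in\R$ for which \eqref{EHJB} has an $L$-viscosity solution in $\Lip$.
\item[(iii)] If \textup{(i-SCA)} holds as well, then \eqref{EHJB} has an $L$-viscosity solution $V\in\Lip$ such that
\[
\lim_{t\to\infty}\|U(t,\cdot)-\lambda t-V\|_\infty=0.
\]
\end{enumerate}
\end{theorem}

\subsection{Outline of the proof}
We first show that \eqref{HJB} generates an order-preserving semigroup on $\Lip$ which commutes with constants and has equi-Lipschitz orbits. Part (ii) follows from these properties alone. After adding $\lambda$ to $H$, we may assume that $\lambda=0$, and then all orbits are bounded. Condition (i-SCA) is used only in the next estimate.

\begin{proposition}[Asymptotic monotonicity]\label{AMP}
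Assume \textup{(A1)}, \textup{(A2)}, \textup{(i-SCA)} and $\lambda=0$. Let $U$ solve \eqref{HJB}, let $V_0\in\Lip$ solve \eqref{EHJB}, and suppose that $0\le U-V_0\le M$ for some $M>0$. Then, for all $\eta>0$, $t\ge\sigma>0$ and $m\in\PP$,
\begin{equation}\label{amp}
U(\sigma,m)-U(t,m)\le2\eta(t-\sigma)+\frac{2M^2}{\psi_\eta\,\sigma}.
\end{equation}
\end{proposition}

By \eqref{amp}, any limit point of $U(t,\cdot)$ as $t\to\infty$ has a nondecreasing orbit, which converges to a fixed point $V$. Since the semigroup does not increase distances, $U(t,\cdot)$ converges to $V$ too.

\section{Viscosity solutions}\label{sec:visc}

Throughout this section we assume (A1).

\subsection{Definitions}
Let $f$ be a real function defined near a point $z$ of a Hilbert space. We denote by $D^+f(z)$ (resp.\ $D^-f(z)$) the set of gradients $D\varphi(z)$, where $\varphi$ is $C^1$ near $z$ and $f-\varphi$ has a local maximum (resp.\ minimum) at $z$. Using a smooth cutoff, one may equally require $\varphi$ to be globally defined, as is done in \cite{BZ}. If $f$ is Lipschitz, its Lipschitz constant bounds every element of $D^\pm f(z)$.

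\begin{definition}\label{def}
A continuous function $u$ on an open subset of $\R\times\HH$ is a \emph{subsolution} if, at every point $(t,X)$ of that set,
\[
a+\hat H(X,P)\le0\qquad\text{for all }(a,P)\in D^+u(t,X).
\]
It is a \emph{supersolution} if the reverse inequality holds on $D^-u(t,X)$. A function $U$ is an \emph{$L$-viscosity solution} of \eqref{HJB} if $U(0,\cdot)=G$, and $\hat U$ is continuous on $[0,\infty)\times\HH$ and is both a subsolution and a supersolution in $(0,\infty)\times\HH$.
\end{definition}

To pass from $\HH$ back to $\PP$, let $\Gamma$ be the group of isometries $\gamma X=X\circ\tau+Z$ of $\HH$, where $\tau$ is an invertible measure-preserving map of $[0,1)$ and $Z\in\HH$ takes values in $\mathbb Z^d$. We have
\begin{equation}\label{sym}
m_{\gamma X}=m_X,\qquad\hat H(\gamma X,P\circ\tau)=\hat H(X,P),\qquad\dd(m_X,m_Y)=\inf_{\gamma\in\Gamma}\|X-\gamma Y\|.
\end{equation}
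The first two identities, and the inequality $\le$ in the third, are immediate. Both sides of the third are $1$-Lipschitz in $X$ and in $Y$, so it suffices to check it when $X,Y$ are constant on each interval $[\frac{i-1}N,\frac iN)$, for some $N$. By Birkhoff's theorem on doubly stochastic matrices, an optimal coupling is then given by a permutation $\tau$ of these intervals, and we choose $Z$ to realize the distances on the torus.

By \eqref{sym}, every convergent sequence in $\PP$ is the image of a convergent sequence in $\HH$. Hence an $L$-viscosity solution $U$ is continuous on $[0,\infty)\times\PP$. By compactness of $\PP$, its lift is uniformly continuous on $[0,T]\times\HH$ for every $T<\infty$.

All doubling and tripling of variables in this paper is contained in the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}[Sum rule]\label{sum}
Let $f_1,\dots,f_n$ be uniformly continuous, and $g$ of class $C^1$, near a point $\bar z$ of a Hilbert space $E$. If $f_1+\dots+f_n+g$ has a local minimum at $\bar z$, then there are $z_i^k\to\bar z$ and $p_i^k\in D^-f_i(z_i^k)$ such that
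\[
p_1^k+\dots+p_n^k\longrightarrow-Dg(\bar z)\qquad\text{as }k\to\infty.
\]
\end{lemma}

\subsection{Time-dependent problem}

\begin{proposition}\label{exist}
For every $G\in\Lip$ there are an $L$-viscosity solution $U$ of \eqref{HJB} and constants $C,K$ such that
\begin{equation}\label{lip}
|U(t,m)-U(s,m')|\le C|t-s|+K\,\dd(m,m')\qquad\text{for all }t,s\ge0,\ m,m'\in\PP.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app}.

\begin{proposition}\label{comp}
Let $U_1,U_2$ be $L$-viscosity solutions of \eqref{HJB} with initial data $G_1\le G_2$. If one of the two solutions is Lipschitz, then $U_1\le U_2$.
\end{proposition}

\begin{proof}
Suppose not. For $T$ large and then $\delta>0$ small, $U_2-U_1+\delta/(T-t)$ has a negative minimum over $[0,T)\times\PP$. It is attained at some $(\bar t,m_{\bar X})$, and $\bar t>0$ because $G_1\le G_2$. Lemma~\ref{sum} gives $(a_k,P_k)\in D^+\hat U_1(t_k,X_k)$ and $(b_k,Q_k)\in D^-\hat U_2(s_k,Y_k)$, at points tending to $(\bar t,\bar X)$, with
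\[
b_k-a_k\to-\delta/(T-\bar t)^2,\qquad Q_k-P_k\to0.
\]
One of the sequences $P_k,Q_k$ is bounded, so both are. The viscosity inequalities and \eqref{cont} yield $b_k-a_k\ge\hat H(X_k,P_k)-\hat H(Y_k,Q_k)\to0$, a contradiction.
\end{proof}

Comparing an arbitrary solution with the one from Proposition~\ref{exist}, in both directions, proves Theorem~\ref{main}(i). We may thus define $S_t\colon\Lip\to\Lip$ by $S_tG=U(t,\cdot)$. By \eqref{lip}, each orbit $(S_tG)_{t\ge0}$ is equi-Lipschitz. Uniqueness and comparison give
\begin{equation}\label{semi}
S_{t+s}=S_tS_s,\qquad S_t(G+c)=S_tG+c\quad(c\in\R),\qquad G\le G'\implies S_tG\le S_tG'.
\end{equation}
The last two properties imply
\begin{equation}\label{contr}
\|S_tG-S_tG'\|_\infty\le\|G-G'\|_\infty.
\end{equation}

\subsection{Ergodic problem}

\begin{definition}\label{edef}
A continuous $V\colon\PP\to\R$ is an \emph{$L$-viscosity solution} of \eqref{EHJB} if, for every $X\in\HH$, we have $\lambda+\hat H(X,\cdot)\le0$ on $D^+\hat V(X)$ and $\lambda+\hat H(X,\cdot)\ge0$ on $D^-\hat V(X)$.
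\end{definition}

For $u(t,X)=\hat V(X)+\lambda t$ we have $D^\pm u(t,X)=\{\lambda\}\times D^\pm\hat V(X)$. Hence, for $V\in\Lip$,
\begin{equation}\label{fix}
V\text{ solves \eqref{EHJB}}\quad\iff\quad S_tV=V+\lambda t\ \text{ for all }t\ge0.
\end{equation}

\section{Proof of the main result}\label{sec:proof}

\subsection{The ergodic constant}\label{sec:erg}
This subsection uses only (A1).

\begin{lemma}\label{bounded}
There is $\lambda\in\R$ such that $\sup_{t\ge0}\|S_tG-\lambda t\|_\infty<\infty$ for every $G\in\Lip$.
\end{lemma}

\begin{proof}
By \eqref{contr}, it suffices to treat $G=0$. Put $\alpha(t)=\min S_t0$ and $\beta(t)=\max S_t0$. By \eqref{lip}, these functions are continuous and $\beta-\alpha$ is bounded. By \eqref{semi},
\[
S_t0+\alpha(s)\le S_{t+s}0\le S_t0+\beta(s),
\]
so $\alpha$ is superadditive and $\beta$ is subadditive. Fekete's lemma gives
\[
\sup_{t>0}\frac{\alpha(t)}t=\lim_{t\to\infty}\frac{\alpha(t)}t=\lim_{t\to\infty}\frac{\beta(t)}t=\inf_{t>0}\frac{\beta(t)}t=:\lambda.
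\]
Thus $\lambda t$ and all values of $S_t0$ lie in the interval $[\alpha(t),\beta(t)]$, whose length is bounded.
\end{proof}

Replacing $H$ by $H+\lambda$ preserves (A1), turns $S_tG$ into $S_tG-\lambda t$, and subtracts $\lambda$ from the constant in \eqref{EHJB} and (i-SCA). \emph{From now on we therefore assume that the constant of Lemma~\ref{bounded} is $0$}, so that all orbits are bounded.

\begin{lemma}\label{mono}
If $W\in\Lip$ and $S_hW\ge W$ for all $h\ge0$, then $S_tW$ converges uniformly, as $t\to\infty$, to some $V\in\Lip$ with $S_hV=V$ for all $h\ge0$.
\end{lemma}

\begin{proof}
We have $S_{t+h}W=S_tS_hW\ge S_tW$. The orbit is thus nondecreasing, bounded and equi-Lipschitz on a compact space, so it converges uniformly to some $V\in\Lip$. By \eqref{contr}, $S_hV=\lim_{t\to\infty}S_{h+t}W=V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
The functions $W_r=\sup_{t\ge r}S_t0$ are uniformly bounded and equi-Lipschitz, so they decrease uniformly to some $W\in\Lip$ as $r\to\infty$. By \eqref{semi}, $S_hW_r\ge S_{t+h}0$ for every $t\ge r$, that is, $S_hW_r\ge W_{r+h}$. Letting $r\to\infty$ and using \eqref{contr}, we get $S_hW\ge W$. Lemma~\ref{mono} and \eqref{fix} now give a Lipschitz solution of \eqref{EHJB} with constant $0$.

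If $V'\in\Lip$ solves \eqref{EHJB} with a constant $\lambda'$, then its orbit $V'+\lambda't$ is bounded, so $\lambda'=0$.
\end{proof}

\subsection{Asymptotic monotonicity and convergence}

\begin{proof}[Proof of Proposition~\ref{AMP}]
Fix $\eta,\sigma>0$ and write $\psi=\psi_\eta$. The left side of \eqref{amp} is at most $M$, so we may assume that $\psi\sigma>2M$. Define $\mu\in(0,1)$ by
\begin{equation}\label{mu}
\psi(1-\mu)=2M/\sigma.
\end{equation}
For $0\le s\le t$ and $m\in\PP$, set
\[
\Phi(s,t,m)=U(t,m)-\mu U(s,m)-(1-\mu)V_0(m)+2\eta(t-s)+M\Big(1-\frac s\sigma\Big)^2.
\]
It suffices to show that $\Phi\ge0$. Indeed, taking $s=\sigma$ then gives
\[
U(\sigma,m)-U(t,m)-2\eta(t-\sigma)\le(1-\mu)\big(U(\sigma,m)-V_0(m)\big)\le\frac{2M^2}{\psi\sigma}.
\]

\noindent\textit{Step 1.} (The boundary)
The first three terms of $\Phi$ add up to
\[
\big(U(t,m)-V_0(m)\big)-\mu\big(U(s,m)-V_0(m)\big).
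\]
This is always at least $-M$, and it is nonnegative if $s=t$. Hence $\Phi\ge0$ when $s=0$ or $s=t$, and $\Phi\to\infty$ as $t\to\infty$, uniformly in $s\in[0,t]$ and $m$. If $\Phi$ takes a negative value, it therefore attains its minimum at some $(\bar s,\bar t,m_{\bar X})$ with $0<\bar s<\bar t$.

\smallskip
\noindent\textit{Step 2.} (There is no interior minimum)
Apply Lemma~\ref{sum} at $(\bar s,\bar t,\bar X)\in\R^2\times\HH$ to the three functions $\hat U(t,X)$, $-\mu\hat U(s,X)$ and $-(1-\mu)\hat V_0(X)$, with $g=2\eta(t-s)+M(1-s/\sigma)^2$. If a function does not depend on a variable, the corresponding component of its subgradients vanishes. We thus obtain
\[
(a_k,P_k)\in D^-\hat U,\qquad(b_k,R_k)\in D^+\hat U,\qquad Q_k\in D^+\hat V_0,
\]
at points tending to $(\bar t,\bar X)$, $(\bar s,\bar X)$ and $\bar X$ respectively, such that
\[
-a_k\to2\eta,\qquad-\mu b_k\to2\eta+\frac{2M}\sigma\Big(1-\frac{\bar s}\sigma\Big),\qquad P_k-\mu R_k-(1-\mu)Q_k\to0.
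\]
The sequences $P_k,R_k,Q_k$ are bounded, because $\hat U$ and $\hat V_0$ are Lipschitz. By \eqref{cont}, the three viscosity inequalities become
\begin{align}
\hat H\big(\bar X,\mu R_k+(1-\mu)Q_k\big)&\ge2\eta-o(1),\label{v1}\\
\mu\hat H(\bar X,R_k)&\le2\eta+\frac{2M}\sigma\Big(1-\frac{\bar s}\sigma\Big)+o(1),\label{v2}\\
\hat H(\bar X,Q_k)&\le o(1).\label{v3}
\end{align}
By \eqref{v1} and \eqref{v3}, for large $k$ we may use (i-SCA) with
\[
Q=Q_k,\qquad P=\mu(R_k-Q_k),\qquad\theta=\max\{\hat H(\bar X,Q_k),0\}=o(1).
\]
Together with \eqref{v1} and \eqref{mu}, it gives
\[
\mu\hat H(\bar X,R_k)\ge2\eta+\psi(1-\mu)-o(1)=2\eta+\frac{2M}\sigma-o(1).
\]
This contradicts \eqref{v2}, since $\bar s>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
The solution $U$ is bounded. Subtracting a large constant from the solution of \eqref{EHJB} found in part (ii), we obtain $V_0$ and $M$ as in Proposition~\ref{AMP}.

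By the Arzel\`a--Ascoli theorem, $S_{t_n}G\to W\in\Lip$ uniformly along some sequence $t_n\to\infty$. By \eqref{contr}, $S_{t_n+h}G\to S_hW$ for each $h\ge0$. Taking $\sigma=t_n$ and $t=t_n+h$ in \eqref{amp} and letting $n\to\infty$, we find $W-S_hW\le2\eta h$ for every $\eta>0$. Hence $S_hW\ge W$.

By Lemma~\ref{mono}, $S_hW$ converges uniformly as $h\to\infty$ to a fixed point $V\in\Lip$ of the semigroup, which solves \eqref{EHJB} by \eqref{fix}. For $t\ge t_n+h$, two uses of \eqref{contr} give
\[
\|S_tG-V\|_\infty\le\|S_{t_n+h}G-V\|_\infty\le\|S_{t_n}G-W\|_\infty+\|S_hW-V\|_\infty.
\]
The right side is arbitrarily small when $n$ and $h$ are large.
\end{proof}

\appendix
\section{Technical results}\label{app}

\subsection{Variational principle}
We use the Hilbert space case of Stegall's theorem \cite{St}; see also \cite[Chapter 1]{CLSW}.

\begin{lemma}\label{stegall}
Let $B$ be a nonempty, closed, bounded and convex subset of a Hilbert space $E$, and let $f\colon B\to\R$ be lower semicontinuous and bounded below. Then there are $e\in E$ of arbitrarily small norm for which $f+\langle e,\cdot\rangle$ attains its minimum on $B$.
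\end{lemma}

\subsection{Technical proofs}

\begin{proof}[Proof of Lemma~\ref{sum}]
Put $F=\sum_if_i+g$. We may assume that $\bar z=0$ and $F(0)=0$. Choose a small closed ball $B$ centered at $0$ on which $F\ge0$, the $f_i$ and $g$ are bounded, and the $f_i$ are uniformly continuous. On $B^n$, define
\[
\Psi_k(z_1,\dots,z_n)=\sum_if_i(z_i)+g(z_1)+|z_1|^2+k\sum_i|z_i-z_1|^2.
\]
By Lemma~\ref{stegall}, there are $e^k\to0$ in $E^n$ such that $\Psi_k+\langle e^k,\cdot\rangle$ has a minimum point $z^k\in B^n$. Comparison with the origin gives $\Psi_k(z^k)\le o(1)$. It follows that $z_i^k-z_1^k\to0$, and then, by uniform continuity, that $F(z_1^k)+|z_1^k|^2\le o(1)$. Hence $z_i^k\to0$ for every $i$, and $z^k$ is an interior point for large $k$. Varying one $z_i$ at a time, we see that
\[
p_1^k=-Dg(z_1^k)-2z_1^k+2k\sum_{i\ge2}(z_i^k-z_1^k)-e_1^k,\qquad p_i^k=-2k(z_i^k-z_1^k)-e_i^k\quad(i\ge2)
\]
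satisfy $p_i^k\in D^-f_i(z_i^k)$. The terms with the factor $2k$ cancel in $\sum_ip_i^k$, so this sum tends to $-Dg(0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{exist}]
We work on $E=\R\times\HH$, with points $z=(t,X)$; negative times are included. By \eqref{coer}, the constant $C=\sup\{|\hat H(X,P)|:X\in\HH,\ \|P\|\le C_G\}$ is finite, and there is $K>C+C_G$ such that
\begin{equation}\label{K}
|a|\le C\ \text{ and }\ a+\hat H(X,P)\le0\quad\implies\quad|(a,P)|<K.
\end{equation}
By the choice of $C$, the function $\hat G-Ct$ is a subsolution and $\hat G+Ct$ is a supersolution. Let
\[
\mathcal S=\big\{w\colon E\to\R\ :\ w\text{ is a $K$-Lipschitz subsolution and }w\le\hat G+C|t|\big\},\qquad u=\sup_{w\in\mathcal S}w.
\]
Since $\hat G-Ct\in\mathcal S$, the function $u$ is finite and $K$-Lipschitz, and $u(0,\cdot)=\hat G$.

\smallskip
\noindent\textit{Step 1.} (Law invariance and the Lipschitz bound)
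Let $h\in\R$ and $\gamma\in\Gamma$. If $w\in\mathcal S$, then $(t,X)\mapsto w(t+h,\gamma X)-C|h|$ belongs to $\mathcal S$, by the first two identities in \eqref{sym}. Thus $u(t+h,\gamma X)\le u(t,X)+C|h|$, and so
\[
u(t,X)\le u(t,\gamma Y)+K\|X-\gamma Y\|\le u(s,Y)+C|t-s|+K\|X-\gamma Y\|.
\]
Taking the infimum over $\gamma$ and using \eqref{sym}, we see that $u$ is the lift of a function $U$ satisfying \eqref{lip}.

\smallskip
\noindent\textit{Step 2.} (Subsolution property)
Let $\varphi$ be $C^1$, with $\varphi(\bar z)=u(\bar z)$ and $\varphi\ge u$ on a closed ball $B$ centered at $\bar z$. Choose $w_k\in\mathcal S$ with $w_k(\bar z)\to u(\bar z)$. By Lemma~\ref{stegall}, there are $e_k\to0$ such that
\[
\varphi(z)-w_k(z)+|z-\bar z|^2+\langle e_k,z-\bar z\rangle
\]
has a minimum point $z_k$ in $B$. Its value at $\bar z$ tends to $0$ and $\varphi-w_k\ge0$ on $B$, so $z_k\to\bar z$. For large $k$ we therefore have $D\varphi(z_k)+2(z_k-\bar z)+e_k\in D^+w_k(z_k)$. These vectors converge to $D\varphi(\bar z)$, and the subsolution inequality passes to the limit by \eqref{cont}.

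\smallskip
\noindent\textit{Step 3.} (Supersolution property for $t>0$)
Suppose that a $C^1$ function $\varphi$ touches $u$ from below at $\bar z=(\bar t,\bar X)$, with $\bar t>0$, and that $(a,P)=D\varphi(\bar z)$ satisfies $a+\hat H(\bar X,P)<0$. Step 1 gives $|a|\le C$, so $|D\varphi(\bar z)|<K$ by \eqref{K}. Moreover $\varphi(\bar z)<\hat G(\bar X)+C\bar t$, since otherwise $\varphi$ would touch the supersolution $\hat G+Ct$ from below at $\bar z$.

These three strict inequalities persist under small perturbations. Hence, for small $r>0$, the function
\[
\chi(z)=\varphi(z)+r^2-|z-\bar z|^2
\]
is a $K$-Lipschitz classical subsolution in the ball $\{|z-\bar z|<2r\}$, lies below $\hat G+C|t|$ there, and satisfies $\chi\le\varphi\le u$ for $r\le|z-\bar z|<2r$. Let $w=\max\{u,\chi\}$ in this ball and $w=u$ elsewhere. Then $w$ is locally $K$-Lipschitz, hence $K$-Lipschitz on $E$. It is a subsolution, because a test function touching $w$ from above touches $u$ or $\chi$ from above at the same point. Thus $w\in\mathcal S$. But $w(\bar z)=u(\bar z)+r^2$, which contradicts the definition of $u$.
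\end{proof}

\end{document}
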